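# Beyond the Critical Learning Rate: Where IGO Stops on Convex Quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian Information-Geometric Optimization (IGO) with truncation weights has a critical learning rate, above which it can stop short of the optimum. This regime contains the cross-entropy method. We ask where the algorithm stops on a strongly convex quadratic function, as a function of its initial distribution. For the infinite-population model with full covariance adaptation, we prove matching upper and lower bounds on the limiting objective value. They hold for every dimension $d$, Hessian and initialization, with constants that depend only on the quantile level and the learning rate. In particular, they determine the basin of attraction of the optimum up to a constant factor. If the initial covariance is proportional to the inverse Hessian, the radius of the basin is of order $d^{1/4}$ standard deviations, although a typical sample lies $d^{1/2}$ standard deviations from the mean. Ill-conditioning can enlarge the basin: an optimum at distance of order $d^{1/2}$ is reachable only if the condition number is exponential in $\sqrt d$, and this bound is attained. We also determine the shape in which the covariance matrix collapses.

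**Keywords:** Information-Geometric Optimization · Cross-Entropy Method · Premature Convergence · Basin of Attraction

## 1 Introduction

Many black-box optimizers repeatedly sample from a Gaussian distribution and move it toward the best samples. Information-Geometric Optimization (IGO) describes such methods as natural gradient steps [12]. With truncation weights and expectation parameters, it has two settings: the selected fraction $q$ and the learning rate $\tau$. The choice $\tau=1$ is the Gaussian cross-entropy method, also called EMNA.

Kimura and Akimoto [9] studied this iteration on $f(x)=x^\top Ax$ with $A\succ0$. They proved that the covariance matrix $C_t$ always vanishes and that the value $f(m_t)$ at the mean has a limit $V'\ge0$. They obtained $V'=0$ below a critical rate $\tau_{\rm crit}(q)$, under an assumption on the condition numbers of $AC_t$. Their experiments show very different behavior for small and large values of $f(m_0)/\operatorname{Tr}(AC_0)$. This suggests a question about the remaining rates, which include $\tau=1$ for every $q$ and every $\tau$ for $q\ge1/2$:

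*For $\tau>\tau_{\rm crit}(q)$, what is $V'$ as a function of $(A,m_0,C_0)$?*

On a linear function, the mean stops after a bounded number of standard deviations. This does not answer the question. On a quadratic function, curvature dilutes the selection along the gradient, so the mean moves more slowly but travels farther. The size of this effect depends on the whole spectrum of $AC_t$, which changes during the run.

We make three contributions. First, we bound $V'$ from both sides by one explicit function of the initial data, with dimension-free constants (Theorem 1). Second, we deduce how far away the optimum can be (Corollary 1). For $C_0\propto A^{-1}$, the threshold for $f(m_0)/\operatorname{Tr}(AC_0)$ is of order $d^{-1/2}$. Among successful runs with $\operatorname{Cond}(AC_0)\le R$, the largest value of $m_0^\top C_0^{-1}m_0$ is of order $\sqrt d\,\min\{d,1+\log R\}$. Third, we describe the covariance matrix, up to constants, at every iteration (Proposition 1). In a failing run, its smallest eigenvalue eventually decays like the square of the others (Corollary 2). None of these results assumes anything about the trajectory.

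Section 2 reviews earlier work and Section 3 fixes the model. Section 4 contains the analysis, and Section 5 concludes. The one-step estimates are proved in Appendix A.

## 2 Related Work

Earlier results fall into two groups: analyses of convergence to the optimum, and analyses of premature convergence.

In the first group, Akimoto [1] proved that a natural gradient method with a different transformation of the objective learns the inverse Hessian. Glasmachers [6] treated the isotropic IGO flow. Beyer [2] analyzed continuous-time Gaussian models in which the inverse covariance grows by multiples of the Hessian. Proposition 1 extends that picture to the exact discrete dynamics, where a rank-one term also appears. The closest work is [9]. We use its model, its critical rate and its idea of measuring progress by the standard deviation of $f$.

In the second group, González et al. [7] and Grahl et al. [8] established variance collapse on slopes for univariate Gaussian models. Ollivier et al. [12] identified the critical learning rate on linear functions, and Bosman et al. [3] described the flattening of the fitted Gaussian along level sets. A recent full-covariance computation, again for linear functions, is given in [14]. The study [15] treats an elitist variant by a one-dimensional moment closure. It also reports, from experiments on the sphere function, that the transverse variance contracts at the same speed as the standard deviation along the slope. Corollary 2 proves such a law for the non-elitist model.

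To our knowledge, neither the limit value nor the basin of attraction on multivariate quadratics has been determined before.

## 3 Information-Geometric Optimization (IGO)

### 3.1 Update Rule and Critical Learning Rate

Let $f(x)=x^\top Ax$ on $\mathbb R^d$, with $A\succ0$ and $C_0\succ0$. Fix $q\in(0,1)$ and $\tau\in(0,1]$. Let $\kappa_t$ be the $q$-quantile of $f(x)$ for $x\sim\mathcal N(m_t,C_t)$. Write $m_t^\star$ and $C_t^\star$ for the mean and covariance of $x$ conditioned on $f(x)\le\kappa_t$. The infinite-population update is

$$
\begin{aligned}
m_{t+1}&=(1-\tau)m_t+\tau m_t^\star,\\
C_{t+1}&=(1-\tau)C_t+\tau C_t^\star+\tau(1-\tau)(m_t^\star-m_t)(m_t^\star-m_t)^\top .
\end{aligned}\tag{1}
$$

With $\phi$ and $\Phi$ the standard normal density and distribution function, put

$$
\alpha_q=\Phi^{-1}(q),\qquad \lambda_q=\phi(\alpha_q)/q,\qquad \tau_{\rm crit}(q)=-\alpha_q/\lambda_q<1 .
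$$

**We assume throughout that $\tau>\tau_{\rm crit}(q)$.** Equivalently, $\theta:=1-\tau_{\rm crit}(q)/\tau$ is positive.

### 3.2 Conventions and Tools

A *constant* is a positive number depending only on $(q,\tau)$. We write $X\lesssim Y$ if $X\le KY$ for a constant $K$, and $X\asymp Y$ if also $Y\lesssim X$. For symmetric matrices these symbols refer to the semidefinite order. We use $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms.

We need three published results. Let $\gamma$ denote the standard Gaussian measure on $\mathbb R^d$.

- **Ehrhard [5].** For a convex body $\mathcal K$, the function $y\mapsto\Phi^{-1}(\gamma(\mathcal K-y))$ is concave.
- **Prékopa [13].** Marginals of log-concave functions are log-concave. In particular, a convex function of a Gaussian vector has a log-concave distribution function.
- **Carbery–Wright [4].** There is an absolute constant $K_0$ such that $\gamma(|p|\le\varepsilon\|p\|_{L^2(\gamma)})\le K_0\sqrt\varepsilon$ for every nonzero polynomial $p$ of degree at most two and every $\varepsilon>0$.

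## 4 Analysis of the Limit Value

Let $c_1\ge\dots\ge c_d$ be the eigenvalues of $\sqrt AC_0\sqrt A$, with orthonormal eigenvectors $e_i$. Put $g_i=(e_i^\top\sqrt A\,m_0)^2$, so that $\sum_ig_i=f(m_0)$. Define

$$
G_k=\sum_{i\ge k}g_i,\qquad
N_k=\int_0^{c_k}\Big(\sum_{i=1}^d\min\{1,c_i/x\}^2\Big)^{1/2}dx .
\tag{2}
$$

Thus $G_k$ is the part of $f(m_0)$ lying in the directions of small variance $e_k,\dots,e_d$. The number $N_k$ will turn out to be, up to constants, the decrease that the algorithm can achieve in those directions. It satisfies

$$
\sqrt k\,c_k\le N_k\le\sqrt d\,c_k .\tag{3}
$$

We compare $V'=\lim_tf(m_t)$ with the *excess*

$$
\mathcal E(\beta)=\max\Big\{0,\ \max_k\,(G_k-\beta N_k)\Big\},\qquad\beta>0 .
$$

Section 4.1 estimates a single step, and Section 4.2 sums these estimates to describe $C_t$. Sections 4.3 and 4.4 bound $V'$ from below and above. Section 4.5 collects the conclusions.

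The update (1) commutes with the change of variables $x\mapsto\sqrt Ax$. We therefore take $A=I$ in Sections 4.1–4.4 and in Appendix A.

### 4.1 One-Step Estimates

For a state $(m,C)$ with $C\succ0$, define

$$
\sigma^2=\operatorname{Var}f(x)=2\|C\|_F^2+4m^\top Cm,\qquad
\rho^2=\frac{m^\top Cm}{\sigma^2},\qquad
D=\frac I\sigma+\frac{mm^\top}{\sigma^2}.
$$

A subscript $+$ denotes the next iterate, and $\Delta=m_+-m$.

**Lemma 1.** *The following hold for every state.*

*(a) There are symmetric matrices $H$ and $E$, with $H$ commuting with $C$, such that*

$$
m_+=(I-CH)m,\qquad C_+=C-CHC+CEC,
$$

*where $H\asymp I/\sigma$, $\ I-CH\asymp I$ and $\|E\|\lesssim|m|^2/\sigma^2$.*

*(b) $C\lesssim C_+\preceq C-\theta\Delta\Delta^\top$.*

*(c) $m_+^\top C_+m_+\le m^\top Cm$, $\ \sigma_+\gtrsim\sigma$, and $\sigma^2-\sigma_+^2\gtrsim\rho^4\sigma^2$.*

*(d) $C_+^{-1}-C^{-1}\lesssim D$. Moreover, there is a constant $\bar\rho\le1/4$ such that $C_+^{-1}-C^{-1}\gtrsim D$ whenever $\rho\le\bar\rho$.*

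*Proof (Sketch).* Laplace inversion expresses the truncated moments through Gaussian tilts $e^{-sf}$ with complex $s$. On the rays $\arg s=\pm2\pi/3$, their weights decay exponentially in $\sigma|s|$, uniformly in the dimension. This gives (a). Ehrhard's inequality gives the upper bound in (b), and (c) and (d) follow by combining the two arguments. The complete proof is in Appendix A. ∎

By (a),

$$
|m_t|^2-|m_{t+1}|^2\asymp m_t^\top C_tm_t/\sigma_t .\tag{4}
$$

Hence $|m_t|$, $\sigma_t$ and $C_t$ are all nonincreasing.

### 4.2 Shape of the Covariance Matrix

Write $S_t=C_t^{-1}$ and $R_t=S_t-S_0\succeq O$. We measure time by

$$
u_t=\sum_{j=0}^t\sigma_j^{-1},\qquad v_t=\sum_{j=0}^t\sigma_j^{-2},\qquad u_{-1}=0 .
$$

Since $\sigma_0\ge c_1$, Lemma 1(c) gives

$$
u_0\le1/c_1,\qquad u_t\to\infty,\qquad u_{t+1}\lesssim u_t,\qquad v_t\le u_t/\sigma_t\qquad(t\ge0).\tag{5}
$$

Call iteration $j$ *curved* if $\rho_j\le\bar\rho$, and *steep* otherwise. Each steep iteration multiplies $\sigma$ by at most a constant smaller than one. Therefore

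$$
\sum_{j\le t,\ j\text{ steep}}\sigma_j^{-p}\lesssim\sigma_t^{-p}\qquad(p=1,2).\tag{6}
$$

**Proposition 1.** *For all $t\ge0$,*

$$
S_t\asymp S_0+u_tI+v_tm_tm_t^\top,\qquad R_t\lesssim u_tI+v_tm_tm_t^\top .
$$

*Proof.* Let $\mathcal I$ consist of $t$ and the curved iterations before $t$. We have $S_t\succeq I/\sigma_t$, and Cauchy–Schwarz gives $S_t\succeq4m_tm_t^\top/\sigma_t^2$. So $S_t\gtrsim D_t$. With Lemma 1(d) and (6), we obtain

$$
S_t\gtrsim\sum_{j\in\mathcal I}D_j,\qquad R_t\lesssim\sum_{j\le t}D_j,\qquad
\sum_{j\in\mathcal I}\sigma_j^{-1}\asymp u_t,\qquad\sum_{j\in\mathcal I}\sigma_j^{-2}\asymp v_t .\tag{7}
$$

In particular, $\|C_t\|\lesssim1/u_t$ for every $t$.

It remains to replace $m_j$ by $m_t$ in these sums. Fix $j<t$ and a unit vector $z$. Split the indices $j\le k<t$ into groups according to $2^iu_j\le u_k<2^{i+1}u_j$. Since $u_k\ge(k-j+1)/\sigma_j$, group $i$ has at most $2^{i+1}u_j\sigma_j$ elements. If $k_0$ is its first element, Lemma 1(b) gives

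$$
\sum_{k\text{ in group }i}(z^\top\Delta_k)^2\le\theta^{-1}z^\top C_{k_0}z\lesssim\frac1{2^iu_j}.
$$

By Cauchy–Schwarz, the sum of $|z^\top\Delta_k|$ over each group is $\lesssim\sqrt{\sigma_j}$. Hence $|m_t-m_j|\lesssim\sqrt{\sigma_j}\,(1+\log(u_t/u_j))$, and

$$
\sum_{j\le t}\frac{|m_t-m_j|^2}{\sigma_j^2}
\lesssim\sum_{j\le t}(u_j-u_{j-1})\Big(1+\log\frac{u_t}{u_j}\Big)^2
\le\int_0^{u_t}\Big(1+\log\frac{u_t}u\Big)^2du=5u_t .
$$

Now apply $xx^\top\preceq2yy^\top+2|x-y|^2I$ in (7). The choice $(x,y)=(m_j,m_t)$ bounds $R_t$ as claimed. The choice $(x,y)=(m_t,m_j)$ gives $v_tm_tm_t^\top\lesssim S_t+u_tI\lesssim S_t$. Finally, $S_0\preceq S_t$. ∎

Inverting the first estimate yields

$$
m_t^\top C_tm_t\lesssim\frac{|m_t|^2}{u_t+v_t|m_t|^2}\le\frac1{v_t}.\tag{8}
$$

We next relate these quantities to the initial spectrum. Call $b:(0,\infty)\to[0,\infty)$ a *profile* if $b(u)$ is nonincreasing and $u\,b(u)$ is nondecreasing. Nonnegative constant functions are profiles, as are sums and maxima of profiles. Define

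$$
n(u)=\Big(\sum_{i\ge2}\min\{c_i,1/u\}^2\Big)^{1/2},\qquad \hat n(u)=n(u)+\frac1u,
$$

$$
J(u)=\int_u^\infty n(y)\frac{dy}y,\qquad \Psi(u)=\int_u^\infty\hat n(y)\frac{dy}y=J(u)+\frac1u .
$$

The functions $n$ and $\hat n$ are profiles. The identity $J(u)=\int_1^\infty n(uy)\,dy/y$ shows that $J$ and $\Psi$ are profiles too, and that $\Psi\ge\hat n$. Substituting $x=1/y$ in (2) gives

$$
N_k\le\Psi(1/c_k)\le\sqrt2\,N_k .\tag{9}
$$

**Lemma 2.** *For all $t\ge0$, we have $n(u_t)\lesssim\|C_t\|_F\lesssim\hat n(u_t)$ and $v_t\gtrsim u_t/\hat n(u_t)$.*

*Proof.* The upper bound on $\|C_t\|_F$ follows from $C_t\lesssim(S_0+u_tI)^{-1}$. By interlacing, the $i$-th smallest eigenvalue of $S_0+u_tI+v_tm_tm_t^\top$ is at most $1/c_{i+1}+u_t$ for $i<d$. This gives the lower bound.

The iterations $j\le t$ with $u_j>u_t/2$ contribute at least $u_t/2$ to the sum defining $u_t$. The curved ones among them satisfy $\sigma_j\lesssim\|C_j\|_F\lesssim\hat n(u_t)$, because $\bar\rho\le1/4$. If they contribute at least $u_t/4$, the bound on $v_t$ follows. Otherwise the steep ones contribute at least $u_t/4$, and (6) gives $1/\sigma_t\gtrsim u_t$. Then $v_t\gtrsim u_t^2\ge u_t/\hat n(u_t)$. ∎

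The next lemma says that the mean barely moves in directions whose initial variance is much smaller than $1/u_t$.

**Lemma 3.** *Let $b$ be a profile with $|m_j|^2\le b(u_j)$ for all $j<t$. Then $|S_0(m_t-m_0)|\lesssim u_t\sqrt{b(u_t)}$.*

*Proof.* By Lemma 1(a), $|S_j\Delta_j|=|H_jm_j|\lesssim|m_j|/\sigma_j$. Since $O\preceq R_j\preceq S_j$, Proposition 1 and (8) give

$$
|R_j\Delta_j|^2\le\|R_j\|\,\Delta_j^\top S_j\Delta_j
\lesssim(u_j+v_j|m_j|^2)\frac{m_j^\top C_jm_j}{\sigma_j^2}\lesssim\frac{|m_j|^2}{\sigma_j^2}.
$$

Thus $|S_0\Delta_j|\lesssim|m_j|(u_j-u_{j-1})$. Using $b(u_j)\le u_tb(u_t)/u_j$, we conclude that

$$
|S_0(m_t-m_0)|\lesssim\sqrt{u_tb(u_t)}\sum_{j<t}\frac{u_j-u_{j-1}}{\sqrt{u_j}}\le2u_t\sqrt{b(u_t)}. \qquad∎
$$

Let $\Pi_u$ be the orthogonal projection onto the span of those $e_i$ with $c_i\le1/u$. Under the hypothesis of Lemma 3,

$$
|\Pi_u(m_t-m_0)|\lesssim\frac{u_t}{u}\sqrt{b(u_t)}\qquad\text{for all }u>0 .\tag{10}
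$$

### 4.3 Lower Bound on the Limit Value

**Proposition 2.** *For all $t\ge0$,*

$$
0\le|m_t|^2-V'\lesssim\Psi(u_t).\tag{11}
$$

*Moreover, $G_k\lesssim V'+N_k$ for every $k$.*

*Proof.* By (4), (8) and Lemma 2,

$$
|m_j|^2-|m_{j+1}|^2\lesssim\frac1{\sigma_jv_j}\lesssim\hat n(u_j)\frac{u_j-u_{j-1}}{u_j}.
$$

For $j=t$, the right side is at most $\hat n(u_t)\le\Psi(u_t)$. For $j>t$, it is at most $\int_{u_{j-1}}^{u_j}\hat n(y)\,dy/y$. Summing over $j\ge t$ proves (11).

Hence (10) applies with $b$ a constant multiple of $V'+\Psi$. Given $k$, let $t$ be the first index with $u_t\ge1/c_k$. By (5), $u_t\asymp1/c_k$. Using (9), (10) and (11), we obtain

$$
\sqrt{G_k}\le|\Pi_{1/c_k}m_0|\le|m_t|+|\Pi_{1/c_k}(m_t-m_0)|\lesssim\sqrt{V'+\Psi(u_t)}\lesssim\sqrt{V'+N_k}. \qquad∎
$$

### 4.4 Upper Bound on the Limit Value

For the converse, we construct a barrier that $|m_t|^2$ cannot cross. Where the barrier is low compared with $\hat n(u_t)$, the natural parameter $S_tm_t$ is almost conserved, and this forces the mean to contract. Where it is high, a single step decreases $|m_t|^2$ by more than the barrier drops.

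**Proposition 3.** *There is a constant $\beta$ such that $V'\lesssim\mathcal E(\beta)$.*

*Proof.* Let $\Lambda\ge2$ be a sufficiently large constant. The implicit constants in this proof do not depend on $\Lambda$. Set

$$
\beta=\Lambda^{-6},\qquad\zeta=\mathcal E(\beta)/\beta,\qquad b(u)=\Lambda^{-4}\max\{1/u,\ J(u)+\zeta\}.
$$

Then $b$ is a profile. We claim that $|m_t|^2\le b(u_t)$ for all $t$. Letting $t\to\infty$ then gives $V'\le\Lambda^2\mathcal E(\beta)$, as required.

By (9), $G_k\le\beta(N_k+\zeta)\le2\Lambda^{-2}b(1/c_k)$. Since $b$ is nonincreasing,

$$
|\Pi_um_0|^2\le2\Lambda^{-2}b(u)\qquad\text{for all }u>0 .\tag{12}
$$

Since $y\,b(y)$ is nondecreasing, it follows that

$$
|(S_0+uI)^{-1}S_0m_0|^2\le\sum_ig_i\min\Big\{1,\frac1{c_iu}\Big\}^2
=\frac1{u^2}\int_0^u2y\,|\Pi_ym_0|^2dy\le4\Lambda^{-2}b(u).\tag{13}
$$

Suppose that the claim first fails at $T$. Put $U=u_T$, so that $|m_T|^2>b(U)$. If $U\le\Lambda/c_1$, then

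$$
|m_T|^2\le G_1\le2\Lambda^{-2}b(1/c_1)\le2\Lambda^{-1}b(U),
$$

a contradiction. Hence $U>\Lambda/c_1\ge\Lambda u_0$, and $T\ge1$.

**Case 1: $b(U)\le\Lambda^{-2}\hat n(U)$.** Let $t<T$ be the last index with $u_t\le U/\Lambda$. By (5), $u_t\asymp U/\Lambda$, so

$$
|m_t|^2\le b(u_t)\lesssim\Lambda\,b(U)\le\hat n(U)/\Lambda .\tag{14}
$$

Proposition 1, (5) and $U>1/c_1$ give

$$
1/\sigma_T\le e_1^\top S_Te_1\lesssim U(1+|m_T|^2/\sigma_T).
$$

That is, $1/U\lesssim\sigma_T+|m_T|^2$. Lemma 2 gives $n(U)\lesssim\sigma_T$, so $\hat n(U)\lesssim\sigma_T+|m_t|^2$. For large $\Lambda$, (14) therefore implies $|m_t|^2\lesssim\sigma_T/\Lambda$. By monotonicity,

$$
|m_j|^2/\sigma_j\lesssim1/\Lambda\qquad(t\le j\le T).
$$

For these $j$, Proposition 1 and (5) give $\|R_j\|\lesssim u_j$. Lemma 1(d) gives $\|S_{j+1}C_j\|\le1+\|S_{j+1}-S_j\|\,\|C_j\|\lesssim1$.

Let $h_j=S_jm_j$. Lemma 1(a) says that $m_{j+1}=(C_{j+1}-C_jE_jC_j)h_j$. Thus $h_{j+1}-h_j=-S_{j+1}C_jE_jm_j$, and by (14),

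$$
|h_T-h_t|\lesssim\sum_{j=t}^{T-1}\frac{|m_j|^3}{\sigma_j^2}\lesssim\frac{U|m_t|}{\Lambda}\lesssim U\sqrt{b(U)/\Lambda}.
$$

By Lemma 3 and (14),

$$
|h_t-h_0|\le|S_0(m_t-m_0)|+\|R_t\|\,|m_t|\lesssim u_t\sqrt{b(u_t)}\lesssim U\sqrt{b(U)/\Lambda}.
$$

Finally, $\|C_T\|\lesssim1/U$, so the matrix $C_T(S_0+UI)=I+C_T(UI-R_T)$ has norm $\lesssim1$. Hence (13) gives $|C_Th_0|\lesssim\sqrt{b(U)}/\Lambda$. Altogether,

$$
|m_T|\le|C_Th_0|+\|C_T\|\,|h_T-h_0|\lesssim\sqrt{b(U)/\Lambda}.
$$

For large $\Lambda$, this contradicts the choice of $T$.

**Case 2: $b(U)>\Lambda^{-2}\hat n(U)$.** Then $J(U)+\zeta>\Lambda^2/U\ge1/u_{T-1}$ for large $\Lambda$. So $b=\Lambda^{-4}(J+\zeta)$ on $[u_{T-1},U]$. By Lemma 1(c), (4), the minimality of $T$ and (5),

$$
\frac{m_T^\top C_Tm_T}{\sigma_T}\lesssim|m_{T-1}|^2-|m_T|^2\le b(u_{T-1})-b(U)\lesssim\frac{n(U)}{\Lambda^4\,U\sigma_T}.\tag{15}
$$

Let $z=m_T-\Pi_{\Lambda U}m_T$. By (10) and (12), $|\Pi_{\Lambda U}m_T|\lesssim\sqrt{b(U)}/\Lambda$. For large $\Lambda$, therefore,

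$$
z^\top m_T=|z|^2\ge b(U)/2>\Lambda^{-2}n(U)/2 .
$$

Since $z^\top S_0z\le\Lambda U|z|^2$, Proposition 1 and (5) give $z^\top S_Tz\lesssim\Lambda U|z|^2+U|z|^4/\sigma_T$. Insert this and (15) into the Cauchy–Schwarz inequality $|z|^4\le(z^\top S_Tz)(m_T^\top C_Tm_T)$. Dividing by $|z|^4$ and using Lemma 2, we find

$$
1\lesssim\frac{n(U)}{\Lambda^3|z|^2}+\frac{n(U)}{\Lambda^4\sigma_T}\lesssim\frac1\Lambda .
$$

This is false for large $\Lambda$, and the claim follows. ∎

### 4.5 Basin of Attraction and Shape of the Collapse

We return to a general matrix $A\succ0$. Since $\mathcal E$ is nonincreasing, Propositions 2 and 3 together give the main result.

**Theorem 1.** *Let $q\in(0,1)$ and $\tau\in(0,1]$ with $\tau>\tau_{\rm crit}(q)$. There is $K=K(q,\tau)\ge1$ such that, for every $d$, $A\succ0$, $m_0$ and $C_0\succ0$, the update (1) satisfies*

$$
\frac1K\,\mathcal E(K)\ \le\ \lim_{t\to\infty}f(m_t)\ \le\ K\,\mathcal E(1/K).
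$$

*In particular, let $\Gamma=\max_kG_k/N_k$. The mean converges to the optimum if $\Gamma\le1/K$, and it does not if $\Gamma>K$.*

Call a run *successful* if $m_t\to0$. Let $r_0=(m_0^\top C_0^{-1}m_0)^{1/2}$ be the initial distance to the optimum in standard deviations, so that $r_0^2=\sum_ig_i/c_i$. In the same units, a sample of $\mathcal N(m_0,C_0)$ has mean squared distance $d$ from $m_0$.

**Corollary 1.** *With $K$ as in Theorem 1, the following hold.*

1. *Let $C_0\propto A^{-1}$. The run is successful if $r_0^2\le\sqrt d/K$ and unsuccessful if $r_0^2>K\sqrt d$. If $r_0^2=d$, then $1-V'/f(m_0)\lesssim(1+\log d)/\sqrt d$.*
2. *For every $d$ and $R\ge1$, the supremum of $r_0^2$ over successful runs with $\operatorname{Cond}(AC_0)=c_1/c_d\le R$ is $\asymp\sqrt d\,\min\{d,1+\log R\}$.*
3. *Let $C_0=I$ and $m_0=\varepsilon(1,\dots,1)^\top$ with $0<\varepsilon^2\le1/(5K)$. Success requires $1+\log\operatorname{Cond}(A)\gtrsim\varepsilon^2\sqrt d$. For $A=\operatorname{diag}(e^{-\sqrt1},\dots,e^{-\sqrt d})$, the run is successful in every dimension.*

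*Proof.* 1. Here $N_k=\sqrt d\,c_1$ for all $k$, so $\Gamma=r_0^2/\sqrt d$. For the last assertion, normalize to $A=C_0=I$. Then $f(m_0)=d$, $\sigma_0=\sqrt{6d}$ and $\Psi(u_0)=\sigma_0+\sqrt{d-1}\,(1+\log\sigma_0)$. Apply (11) with $t=0$.

2\. Group the eigenvalues into the bands $(2^{-j-1}c_1,2^{-j}c_1]$. At most $\min\{d,1+\log_2R\}$ bands are occupied. In a successful run, a band with first index $k$ contributes at most $2G_k/c_k\le2K\sqrt d$ to $r_0^2$, by Theorem 1 and (3). This proves the upper bound.

For the lower bound, let $\ell=\lceil d/2\rceil$ and $p=\min\{d-\ell,\lfloor\log_2R\rfloor\}$. Take $c_i=1$ for $i\le\ell$ and $c_{\ell+j}=2^{-\min\{j,p\}}$ for $j\ge1$. Put $g_i=c_i\sqrt\ell/(2K)$ for $\ell\le i\le\ell+p$, and $g_i=0$ otherwise. Then $G_k\le c_k\sqrt\ell/K\le N_k/K$ for every $k$. So the run is successful, and $r_0^2=(p+1)\sqrt\ell/(2K)$.

3\. Necessity follows from part 2, because $r_0^2=\varepsilon^2d$. For the stated matrix,

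$$
G_k\le\varepsilon^2\Big(e^{-\sqrt k}+\int_k^\infty e^{-\sqrt x}\,dx\Big)=\varepsilon^2(3+2\sqrt k)\,c_k\le5\varepsilon^2N_k .\qquad∎
$$

Thus, in high dimension, the same initial distribution fails on the sphere function and succeeds on a severely ill-conditioned one.

The last result describes the condition number on which the assumption of [9] is placed.

**Corollary 2.** *Let $d\ge2$, and let $\lambda_1(t)\ge\dots\ge\lambda_d(t)$ be the eigenvalues of $AC_t$. For all sufficiently large $t$,*

$$
\lambda_{d-1}(t)\asymp\lambda_1(t),\qquad
\frac{\lambda_1(t)}{\lambda_d(t)}\asymp1+\frac{V'}{\sqrt d\,\lambda_1(t)},\qquad
\log\frac1{\lambda_1(t)}\asymp\frac t{\sqrt d}.
$$

*Hence $\operatorname{Cond}(AC_t)$ is eventually bounded by a constant in a successful run. In an unsuccessful run it grows exponentially, and eventually $\lambda_d(t)\asymp\sqrt d\,\lambda_1(t)^2/V'$.*

*Proof.* Take $A=I$ and $t$ so large that $u_t\ge1/c_d$. Proposition 1 gives

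$$
\lambda_1(t)\asymp\lambda_{d-1}(t)\asymp1/u_t,\qquad 1/\lambda_d(t)\asymp u_t+v_t|m_t|^2 .
$$

Also $n(u_t)\asymp\hat n(u_t)\asymp\Psi(u_t)\asymp\sqrt d/u_t$. By Lemma 2 and (8),

$$
n(u_t)^2\lesssim\sigma_t^2\lesssim\hat n(u_t)^2+1/v_t\lesssim\hat n(u_t)^2 .
$$

Thus $\sigma_t\asymp\sqrt d/u_t$, and Lemma 2 and (5) give $v_t\asymp u_t^2/\sqrt d$. By (11), $1/\lambda_d(t)\asymp u_t+u_t^2V'/\sqrt d$. Finally, (5) gives $\log(u_t/u_{t-1})\asymp1/(\sigma_tu_t)\asymp d^{-1/2}$, and summation gives the rate. ∎

## 5 Conclusion

Above the critical learning rate, the outcome of Gaussian IGO on a strongly convex quadratic function is governed by $d$ comparisons between the initial gaps $G_k$ and the capacities $N_k$. Up to dimension-free constants, these determine both the basin of attraction and the error left outside it. When the initial covariance is proportional to the inverse Hessian and the optimum is as far away as a typical sample, the run removes only a vanishing fraction of $f(m_0)$ as $d\to\infty$. Ill-conditioning can help because the algorithm then works through the directions one scale at a time.

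Our analysis concerns the infinite-population model, and we have not optimized the constants. The sharp constant in the $d^{1/4}$ law and its behavior as $\tau\downarrow\tau_{\rm crit}(q)$ remain to be determined.

## A Complete Proof of Lemma 1

Let $x\sim\mathcal N(m,C)$ and $Q=|x|^2$. Let $F$ be the distribution function of $Q$, with $F(\kappa)=q$. Note that $C\preceq\sigma I$. Put

$$
M=\mathbb E[(x-m)(x-m)^\top\mid Q\le\kappa]-C .
$$

Then (1) reads

$$
\Delta=\tau(m^\star-m),\qquad C_+=C+\tau M-\Delta\Delta^\top .\tag{16}
$$

**1. Spacing of the quantiles.** There are constants $a$ and $a'$ such that

$$
F(\kappa-a\sigma)\ge q/2,\qquad F(\kappa+a'\sigma)\ge(1+q)/2 .\tag{17}
$$

The first bound follows from the Carbery–Wright inequality for $Q-\kappa$, whose $L^2$ norm is at least $\sigma$. For the second, Chebyshev's inequality gives both $\kappa\ge\mathbb EQ-\sigma/\sqrt q$ and $F\big(\mathbb EQ+\sigma\sqrt{2/(1-q)}\big)\ge(1+q)/2$.

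**2. A contour formula.** Transform inversion is a classical tool for Gaussian quadratic forms [11]. We need a contour on which the bounds are uniform. Let $\lambda_i$ be the eigenvalues of $C$, let $\mu_i$ be the corresponding coordinates of $m$, and put $B_s=(I+2sC)^{-1}$. For $s>0$,

$$
L(s):=\mathbb Ee^{-sQ}=\prod_i(1+2\lambda_is)^{-1/2}\exp\Big(-\frac{s\mu_i^2}{1+2\lambda_is}\Big).
$$

Tilting by $e^{-sQ}$ turns the law of $x$ into $\mathcal N(B_sm,CB_s)$. Consequently,

$$
\begin{aligned}
s^{-1}\mathbb E[e^{-sQ}(x-m)]&=-2L(s)\,CB_sm,\\
s^{-1}\mathbb E\big[e^{-sQ}\big((x-m)(x-m)^\top-C\big)\big]&=L(s)\,C\big(-2B_s+4sB_smm^\top B_s\big)C .
\end{aligned}
$$

In general, $s^{-1}\mathbb E[e^{-sQ}\varphi(x)]$ is the Laplace transform of the continuous function $y\mapsto\mathbb E[\varphi(x)\mathbb I\{Q\le y\}]$. For a fixed state, the right sides above are analytic near the sector $|\arg s|\le2\pi/3$ and are $O(|s|^{-3/2})$ in it. We may therefore invert at $y=\kappa>0$ and move the line of integration to the rays $\arg s=\pm2\pi/3$, traversed upward.

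On this contour, put $\nu(ds)=(2\pi iq)^{-1}e^{s\kappa}L(s)\,ds$. By (16), the two identities in (a) hold with

$$
H=2\tau\int B_s\,\nu(ds),\qquad
E=4\tau\int sB_smm^\top B_s\,\nu(ds)-Hmm^\top H .\tag{18}
$$

Both matrices are symmetric, and they are real by conjugation symmetry. Clearly $H$ commutes with $C$.

**3. Decay on the contour.** Let $s=re^{\pm2\pi i/3}$ and $\xi=2\lambda_ir$. Then

$$
|1+2\lambda_is|^2=1-\xi+\xi^2\ge\max\Big\{\frac34,\frac1{1+\xi}\Big\},
$$

$$
-\operatorname{Re}\frac s{1+2\lambda_is}=\frac{r(1/2-\xi)}{1-\xi+\xi^2}\le\frac r{2(1+\xi)} .
$$

Hence $\|B_s\|\le2/\sqrt3$ and $|e^{s\kappa}L(s)|\le(e^{r\kappa}L(r))^{-1/2}$. By (17), $e^{r\kappa}L(r)=\mathbb Ee^{r(\kappa-Q)}\ge(q/2)e^{a\sigma r}$. It follows that

$$
\int|s|^k\,|\nu|(ds)\lesssim\sigma^{-k-1}\qquad(k=0,1,2,3).\tag{19}
$$

In particular, $\|H\|\lesssim1/\sigma$ and $\|E\|\lesssim|m|^2/\sigma^2$.

**4. Proof of (a).** For $0<\lambda\le\sigma$, the same inversion gives

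$$
w(\lambda):=2\lambda\int\frac{\nu(ds)}{1+2\lambda s}=\mathbb E\big[e^{-(\kappa-Q)/(2\lambda)}\mid Q\le\kappa\big].
$$

Indeed, $2\lambda L(s)/(1+2\lambda s)$ is the transform of $y\mapsto\mathbb E[e^{-(y-Q)/(2\lambda)}\mathbb I\{Q\le y\}]$. The eigenvalues of $CH$ are $\tau w(\lambda_i)$. The first bound in (17) gives $0<w(\lambda)\le(1+e^{-a/2})/2$, so $I-CH\asymp I$.

By the log-concavity of $F$ and the second bound in (17),

$$
\frac{F(\kappa-\lambda)}q\le\Big(\frac{2q}{1+q}\Big)^{\lambda/(a'\sigma)}.
$$

Thus $w(\lambda)\ge e^{-1/2}\big(1-F(\kappa-\lambda)/q\big)\gtrsim\lambda/\sigma$. This proves $H\asymp I/\sigma$ and completes (a). Letting $\lambda\to0$ and using (19), we also obtain

$$
\eta:=2\tau\int\nu(ds)\asymp1/\sigma .\tag{20}
$$

**5. Proof of (b).** For $z\ne0$, the conditional density of $z^\top x$ given $Q\le\kappa$ is at most $q^{-1}(2\pi z^\top Cz)^{-1/2}$. A density bounded by $h$ has variance at least $1/(12h^2)$. Hence $C^\star\succeq(\pi q^2/6)C$, and $C_+\gtrsim C$.

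The upper bound is an infinitesimal form of Ehrhard's inequality. Moment inequalities of this kind are known (see [10, Sect. 7.1]), and we include the short derivation. Write $x=m+\sqrt CZ$ and $\mathcal K=\{z:|m+\sqrt Cz|^2\le\kappa\}$. The function $W(y)=\Phi^{-1}(\gamma(\mathcal K-y))$ is smooth and concave, with $W(0)=\alpha_q$. Differentiating $\Phi(W(y))=\gamma(\mathcal K-y)$ once and twice at $0$ gives

$$
\psi:=\mathbb E[Z\mid Z\in\mathcal K]=\lambda_q\nabla W,
$$

$$
\mathbb E[ZZ^\top-I\mid Z\in\mathcal K]=\lambda_q\big(\nabla^2W-\alpha_q\nabla W\nabla W^\top\big)\preceq\tau_{\rm crit}(q)\,\psi\psi^\top .
$$

Since $\Delta=\tau\sqrt C\psi$, this says $\tau M\preceq(\tau_{\rm crit}(q)/\tau)\Delta\Delta^\top$. Now (16) yields (b).

**6. Proof of (c).** By (a), $m^\top Cm\lesssim m_+^\top Cm_+\le m^\top Cm$. Together with $C_+\gtrsim C$, this gives $\sigma_+\gtrsim\sigma$. Moreover,

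$$
|m_+^\top\Delta|=m^\top(I-CH)CHm\gtrsim\rho^2\sigma .
$$

By (b), $\|C_+\|_F\le\|C\|_F$ and $m_+^\top C_+m_+\le m^\top Cm-\theta(m_+^\top\Delta)^2$. The other two assertions follow.

**7. Proof of (d).** Put $X=I-C^{-1/2}C_+C^{-1/2}$. By (b), $X\succeq O$ and $I-X\asymp I$. Therefore

$$
C_+^{-1}-C^{-1}=C^{-1/2}X(I-X)^{-1}C^{-1/2}\asymp C^{-1}(C-C_+)C^{-1}=:Y .
$$

By (a) and (b), $Y=H-E$ and $Y\succeq\theta Hmm^\top H$.

Fix a unit vector $z$. We have $B_sm-m=-2sB_sCm$ and $|Cm|^2\le\sigma\,m^\top Cm=\rho^2\sigma^3$. Thus $|z^\top B_sm-z^\top m|\lesssim|s|\rho\sigma^{3/2}$ on the contour. By (18) and (19),

$$
|z^\top Hm-\eta\,z^\top m|\lesssim\frac{\rho}{\sqrt\sigma},\qquad
|z^\top Ez|\lesssim\frac{(z^\top m)^2}{\sigma^2}+\frac{\rho^2}\sigma .\tag{21}
$$

Since $\rho\le1/2$, the second estimate gives $Y\lesssim D$. For the reverse bound, (20) and (21) give

$$
\frac{(z^\top m)^2}{\sigma^2}\lesssim(z^\top Hm)^2+\frac{\rho^2}\sigma\lesssim z^\top Yz+\frac{\rho^2}\sigma ,
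$$

and then

$$
\frac1\sigma\lesssim z^\top Hz=z^\top Yz+z^\top Ez\lesssim z^\top Yz+\frac{\rho^2}\sigma .
$$

Adding these yields $z^\top Dz\lesssim z^\top Yz+\rho^2/\sigma$. If $\rho$ is below a sufficiently small constant $\bar\rho\le1/4$, the last term can be absorbed into the left side. Then $D\lesssim Y$, which proves (d). ∎
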